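# AN AVERAGING PROOF OF LIU'S THEOREM ON MEASURE SOLUTIONS OF SYSTEMS OF INEQUALITIES

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* Primary 46A22; Secondary 49J35, 49N15.

## 1. Introduction and a lemma of Blackwell

Suppose that each index $i$ in a nonempty set $I$ carries two continuous functions $f_i:X\to\mathbb R$ and $g_i:Y\to\mathbb R$, where $X$ and $Y$ are nonempty compact Hausdorff spaces. Write $P(X)$ and $P(Y)$ for the sets of Radon probability measures on these spaces. A *solution* will mean a triple $(\mu,\nu,\gamma)\in P(X)\times P(Y)\times\mathbb R$ satisfying

$$\int_X f_i\,d\mu\le\gamma\int_Y g_i\,d\nu,\qquad i\in I. \tag{1.1}$$

The main theorem of Liu [5, Theorem 7] decides when there is a solution with $\gamma\ge0$ and gives an interval of admissible multipliers $\gamma$. Its proof has two stages. The first passes from the geometric Hahn–Banach theorem, through an extension of the Mazur–Orlicz theorem [7], to the case $\gamma=1$. The second applies that case three times, once on the disjoint union of $X$ and $Y$, to show that the endpoints of the interval are in the right order. The first stage can be shortened with other treatments of the Mazur–Orlicz theorem (see [10], [6], [8] and especially [11, Corollary 5.2]), or replaced by Fan's minimax theorem [2]. These routes still rest on a Hahn–Banach or minimax theorem.

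We give a proof that uses neither. Points of $X$ and $Y$ are chosen one at a time, and expanding a square shows that averages of their point masses nearly satisfy any given finite part of (1.1). Compactness then gives a solution. The multiplier is allowed to change from one step to the next, which removes the second stage altogether.

Section 2 carries out this construction, and Section 3 reads off Liu's theorem. One implication of that theorem needs $\gamma\ge0$, a restriction made when the problem is posed in [5] but omitted from the printed statement. Remark (i) shows that it cannot be dropped.

The only result we quote is the compactness of $P(X)$ in the weakest topology making $\mu\mapsto\int u\,d\mu$ continuous for every $u\in C(X)$. This holds because the Riesz representation theorem identifies $P(X)$ with the positive linear functionals taking the value $1$ at $1$, and these form a closed subset of the compact product $\prod_{u\in C(X)}[\operatorname{Min}u,\operatorname{Max}u]$.

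Our tool is the following lemma. It is the one-player case of Blackwell's approachability argument [1], in the form with positive parts used by Hart and Mas-Colell [4]. The same estimate occurs in Novikoff's analysis of the perceptron [9]. Proving minimax theorems by averaging iterates is also a known idea [3], as is the finite intersection argument used in Section 2 (see [2], [5]). What we add is their use, with a varying multiplier, to obtain all of Liu's theorem from one construction.

Vectors in $\mathbb R^d$ are compared coordinatewise, $|\cdot|$ is the Euclidean norm, and $u^+$ is the coordinatewise positive part of $u$.

**LEMMA 1.** *Let $H\subset\mathbb R^d$, with $|h|\le M$ for all $h\in H$. Assume that for each $\lambda\ge0$ in $\mathbb R^d$ some $h\in H$ satisfies $\langle\lambda,h\rangle\le0$. Then there are $h_1,h_2,\ldots$ in $H$ such that, for every $n\ge1$, each coordinate of $(h_1+\dots+h_n)/n$ is at most $M/\sqrt n$.*

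PROOF. Start with $s_0=0$. Given $s_{n-1}$, choose $h_n\in H$ with $\langle s_{n-1}^+,h_n\rangle\le0$ and put $s_n=s_{n-1}+h_n$. Since $s_n\le s_{n-1}^++h_n$, and since $u\le v$ implies $|u^+|\le|v|$, we get

$$|s_n^+|^2\le|s_{n-1}^++h_n|^2\le|s_{n-1}^+|^2+M^2.$$

Hence each coordinate of $s_n$ is at most $|s_n^+|\le M\sqrt n$. ∎

## 2. The main theorem (multiplier in a given interval)

Let $\Lambda$ be the set of families $\lambda=(\lambda_i)_{i\in I}$ of nonnegative numbers with only finitely many nonzero terms. For $\lambda\in\Lambda$ put

$$f_\lambda=\sum_i\lambda_if_i,\qquad g_\lambda=\sum_i\lambda_ig_i.$$

**THEOREM 1.** *Let $J$ be a nonempty compact interval, possibly a single point, contained in $[0,\infty)$ or in $(-\infty,0]$. Then $(*)$ and $(**)$ are equivalent:*

$(*)$ *The system* (1.1) *has a solution with $\gamma\in J$.*

$(**)$ *For each $\lambda\in\Lambda$ there are $x\in X$, $y\in Y$ and $t\in J$ with $f_\lambda(x)\le t\,g_\lambda(y)$.*

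PROOF. If $(\mu,\nu,\gamma)$ is a solution with $\gamma\in J$, then $\int f_\lambda\,d\mu\le\int\gamma g_\lambda\,d\nu$. So $(**)$ holds with $t=\gamma$, with $x$ minimizing $f_\lambda$, and with $y$ maximizing $\gamma g_\lambda$.

Assume $(**)$. For nonempty finite $F\subset I$ and $\varepsilon>0$, let $K(F,\varepsilon)$ be the closed subset of the compact space $P(X)\times P(Y)\times J$ defined by

$$\int_X f_i\,d\mu-\gamma\int_Y g_i\,d\nu\le\varepsilon,\qquad i\in F.$$

A point lying in all these sets is a solution, and any finite intersection of them contains another one of them. It is therefore enough to show that each $K(F,\varepsilon)$ is nonempty.

The vectors $\big(f_i(x)-t\,g_i(y)\big)_{i\in F}$, with $(x,y,t)\in X\times Y\times J$, form a bounded set $H\subset\mathbb R^F$. By $(**)$, this set satisfies the hypothesis of Lemma 1. For large $n$ the lemma thus provides triples $(x_k,y_k,t_k)$, $1\le k\le n$, with

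$$\frac1n\sum_{k=1}^nf_i(x_k)-\frac1n\sum_{k=1}^nt_k\,g_i(y_k)\le\varepsilon,\qquad i\in F. \tag{2.1}$$

With $\delta$ denoting a unit point mass, put

$$\mu=\frac1n\sum_{k=1}^n\delta_{x_k},\qquad\gamma=\frac1n\sum_{k=1}^nt_k\in J,\qquad\nu=\sum_{k=1}^n\frac{t_k}{n\gamma}\,\delta_{y_k}.$$

No two of the $t_k$ have opposite signs, so $\nu\in P(Y)$ when $\gamma\ne0$. When $\gamma=0$, all the $t_k$ vanish and we take any $\nu\in P(Y)$ instead. In both cases (2.1) says that $(\mu,\nu,\gamma)\in K(F,\varepsilon)$. ∎

The case $J=\{1\}$ is [5, Theorem 2], from which Liu derives the minimax theorems of von Neumann and Fan and a duality theorem of Gale.

## 3. The main theorem (general case)

For $\lambda\in\Lambda$ let

$$a(\lambda)=\operatorname*{Min}_{x\in X}f_\lambda(x),\qquad b(\lambda)=\operatorname*{Max}_{y\in Y}g_\lambda(y),$$

and define

$$\gamma_+=\operatorname*{Sup}_{b(\lambda)>0}\frac{a(\lambda)}{b(\lambda)},\qquad\gamma_-=\operatorname*{Inf}_{b(\lambda)<0}\frac{a(\lambda)}{b(\lambda)},$$

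where $\operatorname{Sup}\emptyset=-\infty$ and $\operatorname{Inf}\emptyset=+\infty$. Liu's hypothesis is

$$b(\lambda)\le0\ \Longrightarrow\ a(\lambda)\le0,\qquad\lambda\in\Lambda. \tag{3.1}$$

He normalizes $\sum\lambda_i=1$, which by homogeneity changes neither $\gamma_\pm$ nor (3.1).

**THEOREM 2** (Liu [5, Theorem 7]). *Under the hypothesis* (3.1), *statements* (A) *and* (B) *are equivalent:*

(A) *The system* (1.1) *has a solution with $\gamma\ge0$.*

(B) $\gamma_+<+\infty$.

*When they hold, $\gamma_+\le\gamma_-$, and every real $\gamma$ with $\gamma_+\le\gamma\le\gamma_-$, of either sign, is the multiplier of some solution.*

PROOF. Since the extrema $a(\lambda)$ and $b(\lambda)$ are attained, $(**)$ holds as soon as each $\lambda$ admits some $t\in J$ with $a(\lambda)\le t\,b(\lambda)$.

(B) ⇒ (A). Let $\Gamma=\operatorname{Max}\{\gamma_+,0\}$ and $J=[0,\Gamma]$. If $b(\lambda)>0$, then $t=\Gamma$ works by the definition of $\gamma_+$. If $b(\lambda)\le0$, then $t=0$ works by (3.1). Theorem 1 gives (A).

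(A) ⇒ (B). A solution with $\gamma\ge0$ satisfies

$$a(\lambda)\le\int_Xf_\lambda\,d\mu\le\gamma\int_Yg_\lambda\,d\nu\le\gamma\,b(\lambda),\qquad\lambda\in\Lambda.$$

Dividing by $b(\lambda)$ when it is nonzero gives $\gamma_+\le\gamma\le\gamma_-$. This proves both (B) and $\gamma_+\le\gamma_-$.

Finally, let $\gamma$ be any real number with $\gamma_+\le\gamma\le\gamma_-$. Then $a(\lambda)\le\gamma\,b(\lambda)$ for every $\lambda$. This follows from the definitions of $\gamma_\pm$ when $b(\lambda)\ne0$, and from (3.1) when $b(\lambda)=0$. Apply Theorem 1 with $J=\{\gamma\}$. ∎

**REMARKS.** (i) The printed form of (A) in [5] asks only for a real $\gamma$. With that wording, (A) ⇒ (B) is false. Let $X$ be a point, $Y=\{0,1\}$ and $I=\{1,2,\ldots\}$, and put

$$f_i=1,\qquad g_i(0)=-1,\qquad g_i(1)=1/i.$$

Then $b(\lambda)>0$ for all $\lambda\ne0$, so (3.1) holds. The choice $\nu=\delta_0$, $\gamma=-1$ gives a solution, yet $\gamma_+\ge i$ for every $i$. All other assertions of the printed theorem, including those about negative multipliers, are contained in Theorem 2.

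(ii) The displayed definition of $\gamma_-$ in [5] has a maximum in the numerator, although the sentence following it shows that the minimum is meant. Using the maximum could only lower $\gamma_-$, so every $\gamma$ with $\gamma_+\le\gamma\le\gamma_-$ in that reading is covered as well.

(iii) For Lagrangian duality, Liu also uses the fact that (3.1) and the Slater condition, $b(\lambda')<0$ for some $\lambda'\in\Lambda$, together imply (B). This is not needed above, and it follows from the familiar computation in the one-dimensional step of the Hahn–Banach theorem. Given $\lambda$ with $b(\lambda)>0$, rescale so that $b(\lambda)=1$ and $b(\lambda')=-1$. Then $b(\lambda+\lambda')\le0$, so $a(\lambda)+a(\lambda')\le a(\lambda+\lambda')\le0$. Hence $\gamma_+\le-a(\lambda')<+\infty$.

(iv) When $I$ is finite and $(**)$ holds, the proof of Theorem 1 also gives a rate. After $n$ steps it yields $\gamma\in J$ and probability measures with at most $n$ atoms each that satisfy (1.1) up to an error $M/\sqrt n$. Here $M$ is any bound for the Euclidean norms of the vectors in $H$, taken with $F=I$.
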